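\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\D{\mathsf{D}}
\def\Dhat{\widehat{\mathsf{D}}}
\def\prox{\mathsf{prox}}
\def\eps{\varepsilon}
\def\epsbar{\overline{\varepsilon}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-Free Geometric Convergence of\\ PnP Restoration with Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
PR-SANS is a plug-and-play (PnP) algorithm that restores neutron scattering images with a domain-adapted denoiser. Its convergence theorem bounds the squared gradient of a nonconvex objective by a term of order $1/t$ plus the mean squared denoiser error. We show that, for least-squares restoration under Gaussian noise, the first term can be multiplied by $e^{-t/K}$ for at least half of the iterates, with high probability. The algorithm is unchanged and the prior is an arbitrary probability measure. The time constant $K$ has no explicit dependence on the number of pixels. It depends on the prior only through its mass near the true image, and after a warm start it is polynomial in the covering number of the prior. The result holds when the noise variance is below $(1+\tau)\sigma^2$, where $\tau$ is the regularization parameter and $\sigma$ is the denoiser strength. We prove that this threshold is sharp, and that our bound on $\log K$ is attained up to a constant factor.
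\end{abstract}

\section{Introduction}
Plug-and-play (PnP) methods solve imaging inverse problems by alternating between a data-consistency step and a denoiser~\cite{pnp,red}. Training data for the denoiser is scarce in small angle neutron scattering (SANS). Shoushtari et al.~\cite{source} therefore proposed PR-SANS, in which a generic denoiser is fine-tuned on a few detector images. Their main theorem treats this denoiser as an inexact minimum mean squared error (MMSE) estimator. It bounds the squared gradient after $t$ iterations by $O(1/t)$ plus a multiple of the mean squared denoiser error.

The rate $O(1/t)$ remains the standard guarantee for nonconvex priors. Sublinear rates are known for exact MMSE denoisers~\cite{xu20,pritchard}, mismatched denoisers~\cite{admm,xlt1,xlt2}, and annealed noise levels~\cite{hurault}. Restarted inertia improves the squared rate to $O(t^{-8/7})$ under a Lipschitz Hessian~\cite{risp}. Global geometric rates have been obtained under conditions that make the iteration a contraction~\cite{ryu,wolf}, which rules out multiple stationary points.

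A separate line of work exploits the fact that data is rarely adversarial. For generic data, stationary points are nondegenerate, and descent methods eventually converge linearly~\cite{dil,huye}. Such results are asymptotic and do not bound the rate. Smoothed analysis gives quantitative bounds, for instance for convex objectives with a random quadratic perturbation~\cite{cortild}. For nonconvex objectives, the natural quantitative tool is Yomdin's theory of near-critical values~\cite{yomdin}, but its volume arguments lose a factor exponential in the dimension. In imaging, that dimension is the number of pixels.

In this paper, we prove a global, nonasymptotic, geometric bound for PR-SANS that does not involve the dimension. It holds for every prior and every sequence of denoiser errors, and its only source of randomness is the noise already present in the measurement. The main new step is a dimension-free bound on the number of clusters of near-stationary points, valid at all small scales at once. We also identify the noise level above which no such guarantee exists. To our knowledge, neither result has appeared before, even for exact denoisers.

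\section{Restoration Method}
\textbf{Image restoration.} An image $x^\dagger\in\R^n$ is observed through $y=Ax^\dagger+e$, where $e$ is noise. The SANS model of~\cite{source} is the case $A=I$. The image is estimated by minimizing $f=g+h$, where $g$ is a data-fidelity term and $h$ is a regularizer. All vector norms are Euclidean.

\medskip\noindent
\textbf{PnP.} Let the prior $\mu$ be any probability measure on $\R^n$. For $\sigma,\tau>0$, define
\begin{equation}\label{eq:defs}
q(x)=\int e^{-\|x-u\|^2/2\sigma^2}\mu(du),\qquad
\D_\sigma(x)=\frac1{q(x)}\int u\,e^{-\|x-u\|^2/2\sigma^2}\mu(du),\qquad
h=-\tau\sigma^2\log q .
\end{equation}
The number $q(x)\in(0,1]$ measures the prior mass within distance about $\sigma$ of $x$. The map $\D_\sigma$ is the MMSE denoiser, and $h$ is the regularizer of~\cite{source} up to an additive constant. Differentiation gives Tweedie's formula $\nabla h(x)=\tau(x-\D_\sigma(x))$. The function $h$ is nonnegative, and it is coercive by dominated convergence. Moreover, $\frac\tau2\|x\|^2-h(x)$ is a positive multiple of a log-Laplace transform, so it is smooth and convex.

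\medskip\noindent
\textbf{Domain adaptation.} PR-SANS replaces $\D_\sigma$ by an adapted denoiser $\Dhat_\sigma$ and iterates
\begin{equation}\label{eq:alg}
x^{k+1}=\prox_{\gamma g}\big(x^k-\gamma\tau(x^k-\Dhat_\sigma(x^k))\big).
\end{equation}
We impose no structure on $\Dhat_\sigma$.

\section{Theoretical Analysis}
We use three assumptions. The first two follow from those of~\cite{source}, and the third specifies the measurement model.

\begin{assumption}\label{as:g}
The function $g$ is bounded below and has an $L$-Lipschitz gradient. The step size $\gamma>0$ satisfies $\gamma\rho<1$ and $\gamma(M+\rho)<2$, where $\rho,M\ge0$ are such that $g+\frac\rho2\|\cdot\|^2$ and $\frac M2\|\cdot\|^2-h$ are convex.
\end{assumption}
One can always take $\rho=L$ and $M=\tau$. A Lipschitz constant of $\nabla h$, if there is one, is also a valid $M$. The assumption thus covers the range $\gamma<\min(1/M,1/L)$ in which the proof in~\cite{source} gives finite constants. For convex $g$, it suffices that $\gamma\tau<2$. Unlike~\cite{source}, we need neither a nondegenerate prior nor a Lipschitz $\nabla h$.

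\begin{assumption}\label{as:err}
For every $k\ge0$, we have $\|\Dhat_\sigma(x^k)-\D_\sigma(x^k)\|\le\eps_k$.
\end{assumption}
This is the error model of~\cite{source}. We write $\epsbar_t^2=\frac1t\sum_{k=0}^{t-1}\eps_k^2$ and $f^*=\min f$.

\begin{assumption}\label{as:noise}
We have $g(x)=\frac12\|Ax-y\|^2$, where $\lambda I\preceq A^{\mathsf T}A\preceq LI$ for some $\lambda>0$. The noise is $e\sim\mathcal N(0,s^2I)$ with
\[
0<s^2<(\lambda+\tau)\sigma^2 .
\]
\end{assumption}
The last inequality holds for every $\tau$ if $\lambda=1$ and $s\le\sigma$. It also holds at every noise level for the choice $\tau=s^2/\sigma^2$, which makes $f$ the maximum a posteriori objective for the smoothed prior. Weighted least squares with known pixel-dependent variances is covered by whitening. The true image $x^\dagger$ is arbitrary and need not lie in the support of $\mu$.

Below, $\operatorname{med}$ denotes the $\lceil t/2\rceil$-th smallest of $t$ numbers.

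\begin{theorem}\label{thm:main}
Consider PR-SANS with an arbitrary prior under Assumptions~\ref{as:g} and~\ref{as:err}. There are constants $B_1,B_2$, depending only on $\gamma,\tau,L,M,\rho$, with the following properties.
\begin{enumerate}
\item[(a)] For every $t\ge1$,
\[
\frac1t\sum_{k=1}^t\|\nabla f(x^k)\|^2\le\frac{B_1}{t}\big(f(x^0)-f^*\big)+B_2\epsbar_t^2 .
\]
\item[(b)] Suppose that Assumption~\ref{as:noise} also holds, and fix $\Delta\ge0$ and $p\in(0,1)$. With probability at least $1-p$ over the noise, every run with $f(x^0)-f^*\le\Delta$ satisfies, for every $t\ge1$,
\begin{equation}\label{eq:main}
\min_{1\le k\le t}\|\nabla f(x^k)\|^2\le\operatorname*{med}_{1\le k\le t}\|\nabla f(x^k)\|^2
\le\frac{B_1}{t}\big(f(x^0)-f^*\big)\,e^{-t/K}+B_2\epsbar_t^2,
\end{equation}
where
\begin{equation}\label{eq:K}
K=\left(\frac{2\,e^{\Delta/\sigma^2}}{p\,q(x^\dagger)}\right)^{C}.
\end{equation}
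The exponent $C$ depends only on $\gamma,\tau,L,M,\rho,\lambda$ and $s/\sigma$. It does not depend on $n$ or $\mu$.
\item[(c)] If $\sum_k\eps_k^2<\infty$, then $\nabla f(x^k)\to0$. Under Assumption~\ref{as:noise}, almost surely every such run converges to a stationary point.
\end{enumerate}
\end{theorem}

Part (a) and the first sentence of (c) recover the theorem of~\cite{source} under weaker assumptions, by the usual descent argument. We have not optimized $B_1$ and $B_2$. Part (b) is the main result. Its event depends only on the measurement, so the initial point and the errors may be chosen adversarially after $y$ is seen. To bring the squared gradient within $\eta^2$ of the error term, it requires $O(K\log(1/\eta))$ iterations in place of $O(\eta^{-2})$. The median cannot be replaced by the mean, which is at least $\|\nabla f(x^1)\|^2/t$.

For the SANS model, one extra denoiser call removes the dependence on $\Delta$.

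\begin{corollary}\label{cor}
Let Assumptions~\ref{as:g}--\ref{as:noise} hold with $A=I$. Suppose that the support of $\mu$ is covered by $N$ balls of radius $\sigma$, and that $x^\dagger\sim\mu$ is independent of the noise. Fix $\varsigma\ge\sigma$ with $\varsigma>s$, and start from
\[
x^0=\frac{y+\tau u^0}{1+\tau},\qquad\text{where}\qquad\|u^0-\D_\varsigma(y)\|^2\le\sigma^2\log(2N).
\]
With probability at least $1-p$, we have $f(x^0)-f^*\le C\sigma^2\log(2N/p)$, and~\eqref{eq:main} holds for all $t$ with $K=(2N/p)^C$. Here $C$ may also depend on $\varsigma/\sigma$.
\end{corollary}

When $s<\sigma$, one can take $\varsigma=\sigma$. For a prior supported on $N$ images, the time constant is polynomial in $N$, whatever the size, weights and arrangement of the images. For a $d$-dimensional family of images with covering number $(R/\sigma)^{O(d)}$, only $d$ appears in the exponent.

\section{Sharpness Results}
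We now show that the growth of $K$ and the restriction on the noise are both needed. In this section $A=I$, $\sigma=1$, $x^\dagger=0$, $y\sim\mathcal N(0,s^2I)$, and the denoiser is exact. Call $y$ \emph{$(N,\Delta)$-slow} if some run with $f(x^0)-f^*\le\Delta$ has $\|\nabla f(x^k)\|\ge1/N$ for all $k\le N^{1/3}$.

\begin{theorem}\label{thm:lower}
Fix $s,\tau,\gamma>0$ with $\gamma\tau<2$. There is a constant $C$ such that the following hold for all large $N$.
\begin{enumerate}
\item[(a)] There is a prior with $q(x^\dagger)\ge N^{-C}$, in dimension $n\le C\log N$, for which $y$ is $(N,C\log N)$-slow with probability at least $1/2$.
\item[(b)] If $s^2>1+\tau$, there is a prior with $q(x^\dagger)\ge1/2$, in some dimension, for which $y$ is $(N,C)$-slow with probability at least $1/2$.
\end{enumerate}
\end{theorem}

For these measurements, inequality~\eqref{eq:main} at $t=\lfloor N^{1/3}\rfloor$ forces $K\ge N^{1/4}$ when $N$ is large. Take $p=1/4$. In part (a), formula~\eqref{eq:K} gives $\log K=O(\log N)$, so it is sharp on this family up to the value of the exponent. Part (b) shows that, above the threshold $s^2=(1+\tau)\sigma^2$, no finite function of $q(x^\dagger)$, $\Delta$ and $p$ can replace~\eqref{eq:K}. The slow runs use initial points that depend on $y$, as Theorem~\ref{thm:main} allows.

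\section{Conclusion}
Measurement noise makes PR-SANS reach its error floor geometrically, for every prior. The rate is governed by the prior mass near the true image and by the initial gap, and this dimension-free behavior has a sharp noise threshold. The constant $K$ can be very large for priors of high intrinsic dimension, in which case the gain over $1/t$ appears only after many iterations. The geometric bound is proved for Gaussian noise and injective forward operators. Poisson noise and the boundary case $s^2=(\lambda+\tau)\sigma^2$ remain open.

\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:main}}
The letters $c,C$ denote positive constants that may change from line to line and depend only on the parameters listed in Theorem~\ref{thm:main}(b). The fixed constants $\theta,\delta_0,C_1$ have the same dependence. Put $G_k=\|\nabla f(x^k)\|^2$, $\Delta_0=f(x^0)-f^*$, and
\[
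H=1+\frac{\Delta}{\sigma^2}+\log\frac1{p\,q(x^\dagger)},\qquad
Z(\delta)=\{x:\ f(x)\le f^*+\Delta,\ \|\nabla f(x)\|\le\delta\}.
\]
We first deduce the theorem from Lemmas~\ref{lem:descent} and~\ref{lem:cover}, which are proved afterwards.

\begin{proof}
Take $a,b$ from Lemma~\ref{lem:descent}, and set $B_1=8/a$ and $B_2=4b/a$. For a fixed $t$, the claims do not involve $x^{t+1}$. We may therefore compute $x^{t+1}$ with the exact denoiser and put $\eps_t=0$.

\emph{Part (a).} Summing Lemma~\ref{lem:descent} over $0\le k\le t$ gives $a\sum_{k=0}^tG_k\le\Delta_0+bt\epsbar_t^2$.

\emph{Part (b).} We work on the event of Lemma~\ref{lem:cover}. In the spirit of~\cite{yomdin,kurdyka}, we measure progress only across near-critical values. For $\delta>0$, let
\[
V(\delta)=\bigcup_{x:\,\|\nabla f(x)\|\le\delta}\big(f(x)-a\delta^2,\ f(x)\big),\qquad
\Phi_\delta(v)=\big|V(\delta)\cap(-\infty,v]\big|,
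\]
where $|\cdot|$ is Lebesgue measure. The function $\Phi_\delta$ is finite, nonnegative, nondecreasing and $1$-Lipschitz. We claim that
\begin{equation}\label{eq:values}
\Phi_\delta(f^*+\Delta)\le aK_0\delta^2\quad\text{for all }\delta>0,\qquad\text{with }K_0=e^{CH}.
\end{equation}
If $\delta>\delta_0\sigma$, the left side is at most $\Delta+a\delta^2\le CH\delta^2$. Now let $\delta\le\delta_0\sigma$. The points with $f(x)>f^*+\Delta$ together contribute at most $a\delta^2$. Suppose that $x\in Z(\delta)$ lies in a ball of Lemma~\ref{lem:cover} with center $\bar x$. Since $\frac{L+M}2\|\cdot\|^2-f$ is convex, the quadratic upper bounds on $f$ at $x$ and at $\bar x$ give
\[
|f(x)-f(\bar x)|\le\delta\|x-\bar x\|+\tfrac{L+M}2\|x-\bar x\|^2\le CH\delta^2 .
\]
Each of the $e^{CH}$ balls thus contributes at most $CH\delta^2$, which proves~\eqref{eq:values}.

If $G_k\le\delta^2$, the interval $(f(x^k)-aG_k,f(x^k))$ lies in $V(\delta)$. Lemma~\ref{lem:descent} therefore gives, for every $k$,
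\[
\Phi_\delta(f(x^{k+1}))\le\Phi_\delta(f(x^k)-aG_k)+b\eps_k^2
\le\Phi_\delta(f(x^k))-aG_k\mathbf 1\{G_k\le\delta^2\}+b\eps_k^2 .
\]
The total decrease of $\Phi_\delta$ is at most $\Delta_0$, and by~\eqref{eq:values} it is also at most $aK_0\delta^2$. Summing and writing $v=\delta^2$, we get
\[
\sum_{k=0}^tG_k\mathbf 1\{G_k\le v\}\le\min\{\Delta_0/a,\,K_0v\}+\frac{bt}a\epsbar_t^2
\le\frac{2\Delta_0K_0v}{\Delta_0+aK_0v}+\frac{bt}a\epsbar_t^2 .
\]
For $\eta>0$, integrate against $v^{-2}dv$ over $[\eta^2,\infty)$. The left side becomes $\sum_k\min\{1,G_k/\eta^2\}$, so
\begin{equation}\label{eq:count}
\#\{k\le t:G_k>\eta^2\}\le2K_0\log\Big(1+\frac{\Delta_0}{aK_0\eta^2}\Big)+\frac{bt\,\epsbar_t^2}{a\eta^2}.
\end{equation}
Let $K=16K_0$, and let $\eta^2$ be the right side of~\eqref{eq:main}. If $\eta=0$, part (a) gives the claim. Otherwise, with $r=t/(8K_0)$, we have $\Delta_0/(aK_0\eta^2)\le re^{r/2}\le e^r-1$. Both terms on the right of~\eqref{eq:count} are then at most $t/4$, which proves~\eqref{eq:main}. Enlarging $K$ gives the form~\eqref{eq:K}.

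\emph{Part (c).} By Lemma~\ref{lem:descent}, the sums $\sum_kG_k$ and $\sum_k\|x^{k+1}-x^k\|^2$ are finite, and $f(x^k)$ is bounded. Since $f$ is coercive, the cluster points form a nonempty, compact, connected set of stationary points. In Lemma~\ref{lem:cover}, let $\delta\to0$, then let $p\to0$, and let $\Delta$ range over the integers. This shows that, almost surely, every sublevel set contains finitely many stationary points. The cluster set is then a single point.
\end{proof}

\noindent\textbf{Remark 1.} With an exact denoiser, we may let $t\to\infty$ in~\eqref{eq:count}. In the entire infinite run, at most $K\log(1+B_1\Delta/\eta^2)$ iterates then have gradient norm above $\eta$.

\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{as:g} and~\ref{as:err}, let $c_0=1/\gamma-(M+\rho)/2$ and $c_1=1/\gamma+L$. Then
\[
f(x^{k+1})-f(x^k)\le-\frac{c_0}2\|x^{k+1}-x^k\|^2+\frac{\tau^2\eps_k^2}{2c_0}\le-aG_k+b\eps_k^2,
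\]
where $a=c_0/(4c_1^2)$ and $b=\tau^2/(2c_0)+2a\tau^2$.
\end{lemma}
\begin{proof}
The proximal map is well defined because $\gamma\rho<1$. Let $d=x^{k+1}-x^k$ and $\xi=\Dhat_\sigma(x^k)-\D_\sigma(x^k)$. The optimality condition for~\eqref{eq:alg} is $\nabla g(x^{k+1})+\nabla h(x^k)=-d/\gamma+\tau\xi$. The two convexity conditions give
\[
f(x^{k+1})-f(x^k)\le\ip{\nabla g(x^{k+1})+\nabla h(x^k)}{d}+\tfrac{M+\rho}2\|d\|^2\le-c_0\|d\|^2+\tau\eps_k\|d\| .
\]
Young's inequality yields the first bound. The optimality condition also gives $\|\nabla f(x^k)\|\le c_1\|d\|+\tau\eps_k$. Hence $G_k\le2c_1^2\|d\|^2+2\tau^2\eps_k^2$, which yields the second.
\end{proof}

\begin{lemma}\label{lem:cover}
Under Assumption~\ref{as:noise}, there is a constant $\delta_0>0$ such that the following holds with probability at least $1-p$. For every $0<\delta\le\delta_0\sigma$, the set $Z(\delta)$ is covered by at most $e^{CH}$ balls of radius $C\sqrt H\,\delta$ with centers in $Z(\delta)$.
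\end{lemma}

The proof needs some notation and two further lemmas. By translating and rescaling, assume that $x^\dagger=0$ and $\sigma=1$. Write $\D=\D_1$ and $q_0=q(0)$, and define
\[
\nu(du)=q_0^{-1}e^{-\|u\|^2/2}\mu(du),\qquad
\psi(x)=\log\int e^{\ip xu}\nu(du),\qquad
\pi_x(du)=e^{\ip xu-\psi(x)}\nu(du).
\]
Then $\nu$ and $\pi_x$ are probability measures, $\D(x)=\nabla\psi(x)$ is the mean of $\pi_x$, and $\int e^{\|u\|^2/2}d\nu=1/q_0$. Next, set
\[
Q=A^{\mathsf T}A+\tau I,\quad T=\tau Q^{-1},\quad \Sigma=s^2Q^{-1}A^{\mathsf T}AQ^{-1},\quad \Xi=(I+T)\Sigma^{-1},\quad z=Q^{-1}A^{\mathsf T}y\sim\mathcal N(0,\Sigma).
\]
These four matrices are symmetric, positive definite and commuting. Their norms and those of their inverses are at most $C$. An eigenvalue $\ell$ of $A^{\mathsf T}A$ corresponds to the eigenvalue $\frac{\ell}{\ell+\tau}(1-\frac{s^2}{\ell+\tau})$ of $I-T-\Sigma$. Assumption~\ref{as:noise} therefore gives
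\begin{equation}\label{eq:gap}
\Sigma+T\preceq(1-c)I .
\end{equation}
Let $|v|_T^2=\ip v{T^{-1}v}\ge\|v\|^2$. Up to an additive constant, $f$ equals $\tau F$, where
\begin{equation}\label{eq:F}
F(x)=\tfrac12|x-z|_T^2-\psi(x),\qquad\text{and so}\qquad Q^{-1}\nabla f(x)=x-T\D(x)-z .
\end{equation}
Finally, let $\Gamma(u)=|\ip zu|+|\ip{\Xi z}u|+\|u\|^2$. This function is convex, and $\Gamma(u-u')\le2\Gamma(u)+2\Gamma(u')$.

The next lemma adapts the prior-mass argument used for fractional posteriors~\cite{bpy}.

\begin{lemma}\label{lem:local}
There are a constant $\theta\in(0,1)$ and an event $\mathcal G$, of probability at least $1-p/2$, on which $f(z+v)-f^*\le C(H+\|v\|^2)$ for all $v$, and every $x$ with $f(x)\le f^*+\Delta$ satisfies
\begin{equation}\label{eq:local}
\|x-z\|^2+\Gamma(\D(x))\le CH,\qquad
\log\int e^{\beta\Gamma(u-\D(x))}\pi_x(du)\le C\beta H\quad(0\le\beta\le\theta/2).
\end{equation}
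\end{lemma}
\begin{proof}
Let $W=\int\exp\big(|\ip zu|+\frac12\ip u{Tu}+2\theta\Gamma(u)\big)\nu(du)$. We apply $e^{|r|}\le e^r+e^{-r}$ twice and use the Gaussian moment generating function to get
\[
\E W\le4\int\exp\big(\tfrac12\ip u{(\Sigma+T)u}+C\theta\|u\|^2\big)\nu(du),
\]
with $C$ independent of $\theta$. By~\eqref{eq:gap}, we can fix $\theta$ so that $\E W\le4/q_0$. Let $\mathcal G=\{W\le8/(pq_0)\}$. This event has probability at least $1-p/2$, and on it $W\le e^{3H}$.

Write $x=z+v$. Young's inequality gives $\ip vu\le\frac{|v|_T^2}{2(1+\theta)}+\frac12\ip u{Tu}+\frac\theta2\|u\|^2$. Therefore
\begin{equation}\label{eq:upper}
e^{\psi(x)}\le\int e^{\ip xu+\theta\Gamma(u)}\nu(du)\le\exp\Big(\frac{|v|_T^2}{2(1+\theta)}+3H\Big).
\end{equation}
Let $\bar u$ be the mean of $\nu$. Jensen's inequality gives $|\ip z{\bar u}|\le3H$, $\|\bar u\|^2\le2H$, and
\begin{equation}\label{eq:lower}
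\psi(x)\ge\ip x{\bar u}\ge-4H-\tfrac12\|v\|^2 .
\end{equation}
Combining the last two displays,
\[
\frac{\theta}{2(1+\theta)}|v|_T^2-3H\le F(z+v)\le|v|_T^2+4H .
\]
This proves the first claim. If $f(x)\le f^*+\Delta$, then $F(x)\le F(z)+\Delta/\tau\le CH$, so $|v|_T^2\le CH$. Now~\eqref{eq:upper} and~\eqref{eq:lower} give $\int e^{\theta\Gamma}d\pi_x\le e^{CH}$, and Jensen's inequality gives $\Gamma(\D(x))\le CH$. The case $\beta=\theta/2$ follows from $\Gamma(u-\D(x))\le2\Gamma(u)+2\Gamma(\D(x))$. Smaller $\beta$ follow from the concavity of $r\mapsto r^{2\beta/\theta}$.
\end{proof}

We will use Minty's change of variables $w=x+\D(x)$~\cite{minty}. Let $\mathcal E(w)=\min_x\{\psi(x)+\frac12\|w-x\|^2\}$ be the Moreau envelope of $\psi$, and let $P=\nabla\mathcal E$. It is standard~\cite{bc} that $\mathcal E$ is convex and continuously differentiable, that $P(x+\D(x))=\D(x)$, and that
\begin{equation}\label{eq:firm}
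\|P(w)-P(w')\|^2\le\ip{w-w'}{P(w)-P(w')}.
\end{equation}

\begin{lemma}\label{lem:minty}
Let $\Lambda_x(d)=\log\int e^{\ip d{u-\D(x)}}\pi_x(du)\ge0$. For all $x,d,v\in\R^n$,
\[
\ip{v}{P(x+\D(x)+d)-\D(x)}\le\Lambda_x(d+v).
\]
\end{lemma}
\begin{proof}
Let $w_0=x+\D(x)$ and $\phi(d)=\mathcal E(w_0+d)-\mathcal E(w_0)-\ip d{\D(x)}$. The function $\phi$ is convex and nonnegative. The minimum defining $\mathcal E(w_0)$ is attained at $x$. Testing the minimum defining $\mathcal E(w_0+d)$ at $x+d$ gives $\phi(d)\le\psi(x+d)-\psi(x)-\ip d{\D(x)}=\Lambda_x(d)$. Hence $\ip v{\nabla\phi(d)}\le\phi(d+v)-\phi(d)\le\Lambda_x(d+v)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We count near-stationary points by a smoothed integral of Kac--Rice type~\cite{aw}. For $\alpha>0$, let $m_\alpha(z,\cdot)$ be the density of $\mathcal N(e^{-\alpha}z,(1-e^{-2\alpha})\Sigma)$. These kernels define the Ornstein--Uhlenbeck semigroup $\mathcal M_\alpha$, which preserves the law of $z$. Put
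\[
S(w)=w-(I+T)P(w),\qquad \Omega=\{w:\ip{\Xi w}{P(w)}\le C_1H\},\qquad U_\alpha(z)=\int_\Omega m_\alpha(z,S(w))\,dw,
\]
where $C_1$ is chosen in Step 2. Neither $S$ nor $\Omega$ depends on $z$.

\medskip\noindent\emph{Step 1: the integral has a small mean.} Let $\varphi_\Sigma$ be the density of $z$. Expanding the quadratic form gives $\varphi_\Sigma(S(w))\le\varphi_\Sigma(w)e^{\ip{\Xi w}{P(w)}}$. By invariance,
\begin{equation}\label{eq:mean}
\E\,U_\alpha(z)=\int_\Omega\varphi_\Sigma(S(w))\,dw\le e^{C_1H}.
\end{equation}

\noindent\emph{Step 2: each near-stationary point contributes to the integral.} Fix $z$ in $\mathcal G$, $\delta\le\delta_0\le1/2$, $\alpha\in[\delta^2,2\delta^2]$ and $x\in Z(\delta)$. Let $\omega=(1-e^{-2\alpha})^{1/2}$, so that $\delta\le\omega\le2\delta$ and $1-e^{-\alpha}\le2\delta^2$. For an auxiliary $\zeta\sim\mathcal N(0,\Sigma)$, define
\[
d=-(1-e^{-\alpha})z+\omega\zeta,\qquad w=x+\D(x)+d,\qquad \Pi=P(w)-\D(x).
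\]
Thus $w=e^{-\alpha}z+v_0+\omega\zeta$, where $v_0=x-z+\D(x)$ satisfies $\|v_0\|^2\le CH$ by~\eqref{eq:local}. Lemma~\ref{lem:minty} and~\eqref{eq:firm} give
\begin{equation}\label{eq:three}
\|\Pi\|^2\le\Lambda_x(2d),\qquad
-\omega\ip{\Xi\zeta}\Pi\le\Lambda_x(d-\omega\Xi\zeta),\qquad
\tfrac\theta4\ip{\Xi w}\Pi\le\Lambda_x\big(d+\tfrac\theta4\Xi w\big).
\end{equation}
Each argument of $\Lambda_x$ has the form $v+Y\zeta$, with a fixed vector $v$ and a fixed matrix $Y$ of operator norm at most $C\delta$. Write $\tilde u=u-\D(x)$. Jensen's inequality gives
\[
\E_\zeta\Lambda_x(v+Y\zeta)\le\log\int\exp\big(\ip v{\tilde u}+C\delta^2\|\tilde u\|^2\big)\pi_x(du).
\]
In the first two cases, $v$ is a multiple of $z$ with coefficient at most $4\delta^2$ in absolute value. The exponent is then at most $C\delta^2\Gamma(\tilde u)$. In the third case, $v=-(1-e^{-\alpha})z+\frac\theta4\Xi(e^{-\alpha}z+v_0)$. Since $\ip{\Xi v_0}{\tilde u}\le\|\Xi v_0\|^2+\|\tilde u\|^2$, the exponent is at most $(\theta/4+C\delta^2)\Gamma(\tilde u)+CH$.

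Fix $\delta_0$ so that these coefficients of $\Gamma$ are at most $\theta/2$. By~\eqref{eq:local}, the three nonnegative right sides in~\eqref{eq:three} have expectations at most $CH\delta^2$, $CH\delta^2$ and $CH$, respectively. Also,
\[
\E_\zeta|\ip{\Xi w}{\D(x)}|\le\Gamma(\D(x))+(\|\Xi v_0\|+C)\|\D(x)\|\le CH .
\]
Writing $(\cdot)_+$ for the positive part, we conclude that
\begin{equation}\label{eq:moments}
\E_\zeta\|\Pi\|^2\le CH\delta^2,\qquad \E_\zeta\big(\ip{\Xi w}{P(w)}\big)_+\le CH .
\end{equation}

Let $r_0=Q^{-1}\nabla f(x)$, so that $\|r_0\|\le\delta/\tau$, and let $r=r_0-(I+T)\Pi$. By~\eqref{eq:F}, we have $S(w)=e^{-\alpha}z+\omega\zeta+r$. The ratio of $m_\alpha(z,S(w))$ to the probability density of $w$ is therefore $e^{-X}$, where
\[
X=\frac{\ip{\Sigma^{-1}\zeta}{r_0}}\omega-\frac{\ip{\Xi\zeta}{\Pi}}\omega+\frac{\ip r{\Sigma^{-1}r}}{2\omega^2}.
\]
The first term is a centered Gaussian with variance at most $C$. The second is at most $\omega^{-2}\Lambda_x(d-\omega\Xi\zeta)$, and the third is controlled by~\eqref{eq:moments}. Hence $\E_\zeta X_+\le CH$.

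By Markov's inequality, we can fix $C_1$ so that, with $\zeta$-probability at least $1/2$, we have both $X\le C_1H$ and
\[
w\in\Omega_x:=\{w'\in\Omega:\ \|P(w')-\D(x)\|^2\le C_1H\delta^2\}.
\]
It follows that
\begin{equation}\label{eq:each}
\int_{\Omega_x}m_\alpha(z,S(w'))\,dw'=\E_\zeta\big[e^{-X}\mathbf 1\{w\in\Omega_x\}\big]\ge\tfrac12e^{-C_1H}.
\end{equation}

\noindent\emph{Step 3: distant points contribute disjoint sets.} Suppose that $x,x'\in Z(\delta)$ and $\Omega_x\cap\Omega_{x'}\ne\emptyset$. By~\eqref{eq:F},
\[
\|x-x'\|\le\|\D(x)-\D(x')\|+2\delta/\tau\le\varrho\delta,\qquad\text{where }\varrho=2\sqrt{C_1H}+2/\tau .
\]
Thus, if $z$ is in $\mathcal G$ and $Z(\delta)$ contains $J$ points at pairwise distances greater than $\varrho\delta$, then~\eqref{eq:each} gives
\begin{equation}\label{eq:pack}
U_\alpha(z)\ge\tfrac12Je^{-C_1H}\qquad\text{for all }\alpha\in[\delta^2,2\delta^2].
\end{equation}

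\noindent\emph{Step 4: all scales at once.} We use Hopf's maximal ergodic inequality~\cite{hopf}. It states that if a Markov operator $\mathcal M$ preserves a probability measure and $U\ge0$ is integrable, then
\[
\Pr\Big(\sup_{j\ge1}\frac1j\sum_{i=0}^{j-1}\mathcal M^iU>\beta\Big)\le\frac{\E U}{\beta}\qquad(\beta>0).
\]
The Chapman--Kolmogorov equation gives $\mathcal M_{\alpha'}U_\alpha=U_{\alpha+\alpha'}$. For an integer $l\ge1$, let $U^*_l=\sup_j\frac1j\sum_{i=1}^jU_{i/l}$. Hopf's inequality and~\eqref{eq:mean} give $\Pr(U_l^*>2e^{C_1H}/p)\le p/2$. By Fatou's lemma, the same bound holds for $U^*=\liminf_lU_l^*$.

Take $j=\lfloor2\delta^2l\rfloor$. As $l\to\infty$, the fraction of indices $i\le j$ with $i/l\in[\delta^2,2\delta^2]$ tends to $1/2$. So~\eqref{eq:pack} implies $U^*\ge\frac14Je^{-C_1H}$. With probability at least $1-p$, we therefore have $J\le8e^{2C_1H}/p\le e^{CH}$ for all $\delta\le\delta_0$ simultaneously. A maximal $\varrho\delta$-separated subset of $Z(\delta)$ gives the required centers.
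\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
Partition the support of $\mu$ into at most $N$ cells of diameter at most $2\sigma$. On each cell, $q$ is at least $e^{-2}$ times the mass of the cell. Hence $\E[1/q(x^\dagger)]\le e^2N$, and with probability at least $1-p/4$ the number $q_0=q(x^\dagger)$ satisfies $1/q_0\le4e^2N/p$. Condition on such an $x^\dagger$, translate it to $0$, and put $H_0=\log(2N/p)$.

Work first in units where $\varsigma=1$, so that $s<1$. Define $q_0',\nu',\psi'$ as above, but at noise level $\varsigma$, and let $\bar u'$ be the mean of $\nu'$. Since $\varsigma\ge\sigma$, we have $q_0'\ge q_0$. Gaussian integration and Jensen's inequality give
\[
\E\int e^{\ip yu+(1-s^2)\|u\|^2/2}\nu'(du)=\frac1{q_0'},\qquad
\E e^{-\psi'(y)}\le e^{s^2\|\bar u'\|^2/2}\le\frac1{q_0'} .
\]
With probability at least $1-p/4$, both random variables are at most $8/(pq_0)$. Their product is the posterior mean of $e^{(1-s^2)\|u\|^2/2}$, which is at least $e^{(1-s^2)\|\D_\varsigma(y)\|^2/2}$. In the original units, this gives $\|u^0\|^2\le C\sigma^2H_0$.

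Now $x^0=z+Tu^0$. Lemma~\ref{lem:local}, with $\Delta=0$ and $p/2$ in place of $p$, gives $f(x^0)-f^*\le C\sigma^2H_0$ outside a further event of probability at most $p/4$. Finally, apply Theorem~\ref{thm:main}(b) with $\Delta=C\sigma^2H_0$ and $p/4$ in place of $p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Here constants depend only on $s,\tau,\gamma$. Let $\kappa=\tau/(1+\tau)$ and $z=y/(1+\tau)$. We split vectors into two blocks, $x=(x',x'')$. In both constructions the second block selects a component of the prior, and within that component one coordinate of the first block is almost flat. Lemma~\ref{lem:slow} below then shows that the run is slow.

\begin{proof}
\emph{Part (a).} Let $m=\lceil16\log N\rceil$ and $n=1+m$. There are unit vectors $v_1,\dots,v_N\in\R^m$ with pairwise inner products at most $1/2$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $\binom N2e^{-m/8}<1$. Let $\beta_1,\dots,\beta_N$ be equally spaced in $[-2s,2s]$, and let $R=C_0\sqrt m$ for a large constant $C_0$. Take $\mu$ uniform on the $2N$ points $(\beta_i\pm\kappa^{-1/2},Rv_i)$. Then $\log(1/q(0))=O(m)$.

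By Markov's inequality, with probability at least $1/2$ we have $|y_1|\le2s$ and $\|y''\|\le2s\sqrt m$. Choose $i$ with $|y_1-\beta_i|\le4s/N$, and set $x^0=(\beta_i+2N^{-1/4},\,z''+\kappa Rv_i)$. Then $f(x^0)=O(m)$, while $f^*\ge0$.

Suppose that $|x_1-\beta_i|\le1$ and $\|x''-z''-\kappa Rv_i\|\le1$. For $l\ne i$ and large $C_0$,
\[
\ip{x''}{R(v_i-v_l)}\ge\kappa R^2/2-2R(2s\sqrt m+1)\ge m .
\]
The first coordinate changes likelihood ratios by a bounded factor. The posterior mass outside the $i$-th pair of atoms is thus $O(Ne^{-m})=O(N^{-15})$. The support has diameter $O(R)$, so Lemma~\ref{lem:slow} applies with $j=1$, $\beta=\beta_i$ and $u''=Rv_i$.

\medskip
\emph{Part (b).} Let $r=s/(1+\tau)$. The hypothesis says that $r^2>1-\kappa$, so we can fix $\ell\in(0,r)$ with $2r\ell-\ell^2>1-\kappa$. The first block has dimension $N$. The second has dimension $m$, which will be taken large after $N$ is fixed, and standard basis $v_1,\dots,v_m$. With $R=\sqrt{2\log m}/\ell$, let
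\[
\mu=\tfrac12\,\mathrm{Dirac}(0)+\tfrac12\,\mathrm{Unif}\{\pm\kappa^{-1/2}\}^N\otimes\mathrm{Unif}\{Rv_1,\dots,Rv_m\}.
\]
Then $q(0)\ge1/2$. The second block is a low-temperature instance of Derrida's random energy model~\cite{derrida}. Put $\Theta(x')=e^{-N/2\kappa}\prod_{j\le N}\cosh(x_j/\sqrt\kappa)$. As a function of $x$, $e^{-f(x)/\tau}$ is proportional to
\begin{equation}\label{eq:E}
E(x)=e^{-\|x-z\|^2/2\kappa}\Big(1+\Theta(x')\,\frac1m\sum_{i=1}^me^{Rx_i''-R^2/2}\Big).
\end{equation}
Maximizing each term separately gives $\sup E\le1+\Theta^*\sum_iY_i$, where
\[
\Theta^*=\max_{x'}e^{-\|x'-z'\|^2/2\kappa}\Theta(x')\ge e^{-N/2\kappa},\qquad Y_i=\frac1me^{Rz_i''-(1-\kappa)R^2/2}.
\]

Write $z_i''=r\zeta_i$ with $\zeta_i$ standard normal, and let $i_*$ maximize $\zeta_i$. Define $t_m$ by $\Pr(\zeta_1>t_m)=5/m$, and let $\varphi$ be the standard normal density. As $m\to\infty$, we have $t_m\sim\ell R$ and $m\varphi(t_m)\sim5t_m$. Since $\varphi(t_m-v)\le\varphi(t_m)e^{t_mv}$,
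\[
\E\sum_i\min\{1,e^{rR(\zeta_i-t_m)}\}\le5+\frac{m\varphi(t_m)}{rR-t_m}=O(1).
\]
Also $\Pr(\zeta_{i_*}\le t_m)\le e^{-5}$. For large $m$, by Markov's inequality and the choice of $\ell$, the following therefore hold with probability at least $3/4$:
\begin{equation}\label{eq:rem}
\sum_iY_i\le C_2Y_{i_*},\qquad \log Y_{i_*}\ge rRt_m-\tfrac12(\ell^2+1-\kappa)R^2\ge cR^2 .
\end{equation}
For large $N$, with probability at least $3/4$, some $j\le N$ has $|y_j|\le4s/N$. We work on the intersection of these two events.

Let the second block of $x^0$ be $z''+\kappa Rv_{i_*}$. Let its first block be the maximizer defining $\Theta^*$, with the $j$-th coordinate replaced by $2N^{-1/4}$. That maximization is separable. Its $j$-th coordinate solves $\xi-\sqrt\kappa\tanh(\xi/\sqrt\kappa)=z_j$, and so tends to $0$ as $N\to\infty$. For large $N$, the replacement thus loses at most a factor $2$, and $E(x^0)\ge\Theta^*Y_{i_*}/2$. For large $m$, \eqref{eq:rem} gives $\sup E\le(1+C_2)\Theta^*Y_{i_*}$. Hence $f(x^0)-f^*\le\tau\log(2+2C_2)$.

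Suppose that $\|x''-z''-\kappa Rv_{i_*}\|\le1$. The terms in parentheses in~\eqref{eq:E} are the unnormalized posterior weights of the components. The origin has weight $1$. Component $i_*$ has weight at least $\Theta(x')Y_{i_*}e^{\kappa R^2/2-R}$, and the others have total weight at most $C_2\Theta(x')Y_{i_*}e^{R-\kappa R^2/2}$. Since $\Theta\ge e^{-N/2\kappa}$, the posterior mass outside component $i_*$ is at most $e^{-\kappa R^2/4}$ for large $m$. The support has diameter $O(R+\sqrt N)$. For large $m$, Lemma~\ref{lem:slow} therefore applies with $\beta=0$ and $u''=Rv_{i_*}$.
\end{proof}

\begin{lemma}\label{lem:slow}
Let $j$ be an index in the first block, let $|y_j-\beta|\le4s/N$, and let $u''$ be a vector in the second block. Suppose that
\[
\big|\D(x)_j-\beta-\kappa^{-1/2}\tanh\big((x_j-\beta)/\sqrt\kappa\big)\big|\le N^{-2},\qquad\|\D(x)''-u''\|\le N^{-2}
\]
whenever $|x_j-\beta|\le1$ and $\|x''-z''-\kappa u''\|\le1$. For large $N$, every run with $x_j^0=\beta+2N^{-1/4}$ and $(x^0)''=z''+\kappa u''$ has $\|\nabla f(x^k)\|\ge1/N$ for all $k\le N^{1/3}$.
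\end{lemma}
\begin{proof}
Here $\nabla f(x)=(1+\tau)(x-z-\kappa\D(x))$, and~\eqref{eq:alg} reads
\[
x^{k+1}=x^k-\bar\gamma\big(x^k-z-\kappa\D(x^k)\big),\qquad\bar\gamma=\frac{\gamma(1+\tau)}{1+\gamma}\in(0,2).
\]
Let $\xi_k=x_j^k-\beta$. We show by induction that $\xi_k\in[N^{-1/4},3N^{-1/4}]$ and $\|(x^k)''-z''-\kappa u''\|\le2kN^{-2}$ for $k\le N^{1/3}$. While these bounds hold, the hypotheses on $\D$ apply. The second bound then propagates because $|1-\bar\gamma|\le1$. The $j$-th coordinate of $x^k-z-\kappa\D(x^k)$ equals
\[
\xi_k-\sqrt\kappa\tanh(\xi_k/\sqrt\kappa)+O(1/N)=\frac{\xi_k^3}{3\kappa}+O(1/N),
\]
which lies between $cN^{-3/4}$ and $CN^{-3/4}$. In $N^{1/3}$ steps, $\xi_k$ thus moves by $O(N^{-5/12})=o(N^{-1/4})$. This closes the induction and gives $\|\nabla f(x^k)\|\ge cN^{-3/4}\ge1/N$.
\end{proof}

\end{document}
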